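# Condensation and Rate Saturation under the Log-Spline Prior in Heteroskedastic Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study normal linear regression on $[0,1]^d$ when the conditional standard deviation receives the normalized log-spline prior of Zhao (2015). Every draw from this prior has the same integral, and every standard deviation in the model has a smaller one. We determine what the posterior does with the surplus. We assume a continuous positive design density, splines of fixed order $q\ge2$ on a random uniform grid, and i.i.d. coefficients with two-sided exponential-power tails. The true standard deviation has Hölder smoothness $\alpha\le q$ and stays above the floor of the prior.

The whole surplus then condenses in a bounded number of grid cells, near a minimizer of an explicit function. Outside these cells the posterior is uniformly consistent. For $\alpha\le d/2$ it contracts in Hellinger distance at the usual rate $(\log n/n)^{\alpha/(2\alpha+d)}$. For $\alpha\ge d/2$ its error is exactly of order $(\log n/n)^{1/4}$. For $\alpha>d/2$ we also find the limiting constants of the error and of the number of cells.

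**Keywords:** Bayesian linear regression, conditional heteroskedasticity, log-spline prior, misspecification, condensation, exact contraction rate.

## 1 Introduction

We consider the regression model $Y=X'\beta_0+\sigma_0(X)Z$, where $Z$ is standard normal and $\sigma_0$ is an unknown function on $[0,1]^d$ with values in an interval $(a,b)$. Zhao (2015) proposed two spline priors for $\sigma_0$. The second is the law of

$$\sigma(x)=a+(b-a)\frac{e^{W(x)}}{\int e^{W}},\tag{1}$$

where $W$ is a random spline with a random number of terms. Theorem 4.2 of that paper asserts an adaptive contraction rate when $\sigma_0$ has the form (1) with $W$ replaced by a Hölder function.

Every function of the form (1) has integral $b$, whereas every function with values in $(a,b)$ has a smaller integral. Hence no member of the model satisfies that hypothesis, and the prior always imposes a false linear constraint. The purpose of this paper is to find out what the posterior does in this situation.

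Adaptive rates for spline and random series priors were obtained by de Jonge and van Zanten (2012) and Shen and Ghosal (2015). For heteroskedastic regression, contraction rates and Bernstein–von Mises theorems are given by Hu (2010), Norets (2015) and Jeong and Ghosal (2021). These results rest on approximating the truth in a strong norm, whereas every draw from (1) is at a fixed positive $L^1$ distance from $\sigma_0$. The theory of misspecification, as in Kleijn and van der Vaart (2006) and Ramamoorthi et al. (2015), describes concentration near a Kullback–Leibler minimizer. Here the infimum of the divergence is zero, and no function of the form (1) attains it.

Under the assumptions of Section 2 we obtain three results.

1. The posterior is Hellinger consistent, but it adapts only up to smoothness $d/2$. From there on its error is of exact order $(\log n/n)^{1/4}$, in every dimension and even for constant $\sigma_0$.
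2. The surplus $b-\int\sigma_0$ gathers in a narrow spike, surrounded by a moat in which $\sigma$ falls to the floor $a$. We find the location of the spike and the exact number of cells that it spoils.
3. Above smoothness $d/2$, the Hellinger error and the number of cells have explicit first-order asymptotics. These do not depend on the size of the surplus.

Condensation under a constraint on a sum is familiar from random allocations (Bialas et al., 1997; Janson, 2012), and singular components arise similarly in the maximization of Burg's entropy (Borwein and Lewis, 1993). We are not aware of an earlier description of such a condensate in a posterior distribution. Our upper bound follows the scheme of Ghosal et al. (2000). Excluding sets by their small prior mass is the device used for lower bounds by Castillo (2008), and the posterior of the dimension in sieve models is studied by Rousseau and Szabó (2020). To locate the condensate we use a local modification argument in the spirit of Peierls (1936).

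The paper is organized as follows. Section 2 describes the model and the prior, and Section 3 collects facts about splines. Section 4 states the results and Section 5 concludes. Lemmas, proofs and auxiliary theorems are in the Appendix.

## 2 General model setup

### 2.1 Notation

Let $\mathcal X=[0,1]^d$, and let $C^\alpha(\mathcal X)$ be the Hölder space. We write $|\cdot|$ for Lebesgue measure or cardinality, and $\|\cdot\|$ for the Euclidean norm. For $\eta=(\beta,\sigma)$, let $p_\eta$ be the joint density of $(X,Y)$. The Hellinger distance is given by $h^2(\eta,\eta')=\int(\sqrt{p_\eta}-\sqrt{p_{\eta'}})^2$. Put

$$R_n(\eta)=\prod_{i=1}^n\frac{p_\eta}{p_{\eta_0}}(X_i,Y_i),\qquad I_n=\int R_n\,d\Pi .$$

The posterior is $R_n\,d\Pi/I_n$. A property holds *with posterior probability tending to one* if its posterior probability converges to one in $P_0^n$-probability. Positive constants $c,C$ may depend on the fixed truth and prior, and may change from line to line.

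### 2.2 The model and the prior

The observations are i.i.d. copies of $(X,Y)$, where $Y=X'\beta_0+\sigma_0(X)Z$ and $Z\sim N(0,1)$ is independent of $X$. Fix $0<a<b$ and a spline order $q\ge2$.

**(A0)** The covariate has a continuous, strictly positive density $g$ on $\mathcal X$. The function $w_0=\log(\sigma_0-a)$ belongs to $C^\alpha(\mathcal X)$ for some $0<\alpha\le q$. The surplus $\Delta=b-\int\sigma_0$ is positive.

The conditions on $\sigma_0$ hold for every $\sigma_0\in C^\alpha(\mathcal X)$ with values in $(a,b)$.

Given an integer $K\ge1$, divide $\mathcal X$ into $N=K^d$ equal cubes, called *cells*. Let $B_j$, $j\in\{1,\dots,J\}^d$, $J=K+q-1$, be the tensor-product B-splines of order $q$ on this grid. Define $\sigma$ by (1) with $W=\sum_j\theta_jB_j$. Under the prior, $\beta$ is independent of $(K,\theta)$, and the following conditions hold.

**(A1)** The prior of $\beta$ has bounded support, and $\Pi(\|\beta-\beta_0\|\le\varepsilon)\ge\varepsilon^{m_1}$ for some $m_1>0$ and all small $\varepsilon$.

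**(A2)** For some $\lambda\in[0,\infty)$, $-\log\Pi(K=i)=(\lambda+o(1))\,i^d\log(i^d)$ as $i\to\infty$.

**(A3)** Given $K$, the $\theta_j$ are i.i.d. with a density $p$ such that, for some $s>0$,
$$C^{-1}e^{-C|t|^s}\le p(t)\le Ce^{-|t|^s/C},\qquad t\in\mathbb R.$$

For $d\ge2$, every prior on $J$ allowed by Zhao (2015) satisfies (A2) with $\lambda=0$. For $d=1$, geometric priors have $\lambda=0$ and Poisson priors have $\lambda=1$. Condition (A3) covers normal, Laplace and logistic coefficients.

Since the B-splines sum to one, we can write

$$\sigma=a+e^V,\qquad V=\sum_jv_jB_j,\qquad v_j=\theta_j-\nu(\theta),\qquad \nu(\theta)=\log\frac{\int e^W}{b-a}.$$

The map $\theta\mapsto V$ is 2-Lipschitz for the supremum norms.

## 3 Preliminaries on splines

We use the standard basis, with simple interior knots and $q$-fold boundary knots (de Boor, 2001; Schumaker, 2007). In one dimension, $B_j$ is supported on the cells numbered $\max(1,j-q+1),\dots,\min(j,K)$, and is positive inside its support. In general, write $j\sim Q$, and call $j$ *active* on the cell $Q$, if $Q\subset\operatorname{supp}B_j$. Each cell has $q^d$ active indices, each index is active on at most $q^d$ cells, and $N\le J^d\le q^dN$.

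We need three facts, with constants independent of $K$.

**(S1)** For $f=\sum_jf_jB_j$, we have $\sup_Q|f|\le\max_{j\sim Q}|f_j|\le C\sup_Q|f|$. This follows from local linear independence, because only finitely many configurations occur after rescaling.

**(S2)** If a spline $f$ is not identically zero on $Q$, then, with $\gamma=1/(d(q-1))$,
$$|\{x\in Q:|f(x)|\le t\sup\nolimits_Q|f|\}|\le Ct^\gamma|Q|,\qquad t>0.$$
This is the Remez inequality of Brudnyi and Ganzburg (1973).

**(S3)** There is a spline $w_K=\sum_jv_j^KB_j$ with $\|w_K-w_0\|_\infty\le CK^{-\alpha}$ (Schumaker, 2007, Chapter 12). By (S1), its coefficients are uniformly bounded.

## 4 Posterior contraction and condensation results

### 4.1 The rate of contraction

Put $\alpha_*=\min(\alpha,d/2)$ and

$$\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\alpha_*/(2\alpha_*+d)},\qquad N_n=\frac{n\varepsilon_n^2}{\log n}.$$

Then $N_n^{-2\alpha/d}\le\varepsilon_n^2$ and $N_n^{-1}\le\varepsilon_n^2$, with equality in the latter when $\alpha\ge d/2$.

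**Theorem 4.1.** *Assume (A0)–(A3). There is a constant $M$ such that, with posterior probability tending to one,*
$$h(\eta,\eta_0)\le M\varepsilon_n,\qquad M^{-1}\varepsilon_n^{-2}\le N\le MN_n .$$
*If $\alpha\ge d/2$, then also $h(\eta,\eta_0)\ge M^{-1}(\log n/n)^{1/4}$ with posterior probability tending to one.*

Thus the false constraint does not affect the usual rate bound for rough functions, but it causes a polynomial loss for every $\sigma_0$ in (A0) with $\alpha>d/2$.

### 4.2 The condensate

Let $r(x)$ be the number of coordinates of $x$ that lie in $(0,1)$, and define

$$m(x)=\begin{cases}2,&r(x)=0,\\ (q+2)\,q^{r(x)-1},&r(x)\ge1,\end{cases}\qquad\quad \kappa(x)=\log\frac a{\sigma_0(x)}+\frac{\sigma_0^2(x)}{2a^2}-\frac12 .$$

Here $\kappa(x)>0$ is the Kullback–Leibler divergence from $N(0,\sigma_0^2(x))$ to $N(0,a^2)$. The function $m$ is lower semicontinuous, so

$$c_*=\min_{x\in\mathcal X}m(x)g(x)\kappa(x)$$

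is attained and positive. Let $\mathcal X_*$ be the set of minimizers.

**Theorem 4.2.** *Assume (A0)–(A3). There is a sequence $\delta_n\to0$ such that, with posterior probability tending to one, there exist a point $x_*\in\mathcal X_*$ and a union $U$ of exactly $m(x_*)$ cells with the following properties.*

1. *$U$ lies within distance $\delta_n$ of $x_*$.*
2. *$\sup_{x\notin U}|\sigma(x)-\sigma_0(x)|\le\delta_n$.*
3. *$|\{x\in U:\sigma(x)>a+\delta_n\}|\le\delta_n|U|$.*
4. *$|\int_U\sigma-\Delta|\le\delta_n$.*

So $U$ carries the entire surplus, although $\sigma$ is nearly at its floor on most of $U$. The condensate prefers the boundary, sparse parts of the design, and places where the true noise is small. For cubic splines on $[0,1]$, it spoils two cells at an endpoint and six in the interior.

**Corollary 4.3.** *Assume (A0)–(A3). With posterior probability tending to one, $\int(\sigma-\sigma_0)^2g\ge c\,\varepsilon_n^{-2}$. If $\mathcal X_*=\{x_*\}$, then the posterior mean $\hat\sigma_n$ satisfies, for every continuous $\varphi$,*
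$$\int\varphi\,\hat\sigma_n\longrightarrow\int\varphi\,\sigma_0+\Delta\,\varphi(x_*)\quad\text{in }P_0^n\text{-probability}.$$

### 4.3 Exact constants

Define

$$\Lambda=\frac{1+2\lambda}{4},\qquad N_*=\Big(\frac{c_*\,n}{\Lambda\log n}\Big)^{1/2},\qquad H(x)=2-2\sqrt{\frac{2a\sigma_0(x)}{a^2+\sigma_0^2(x)}} .$$

**Theorem 4.4.** *Assume (A0)–(A3) with $\alpha>d/2$. The sequence $\delta_n$ in Theorem 4.2 can be chosen so that, in addition,*
$$\Big|\frac N{N_*}-1\Big|\le\delta_n,\qquad\Big|\sqrt{\frac n{\log n}}\;h^2(\eta,\eta_0)-\sqrt{c_*\Lambda}\,\frac{H(x_*)}{\kappa(x_*)}\Big|\le\delta_n .$$

The proof shows that the moat costs $c_*n/N$ in log-likelihood, while a grid of $N$ cells costs $\Lambda N\log n$ in log prior mass. The posterior refines the whole grid in order to shrink one moat, and $N_*$ balances the two costs.

For example, let the design be uniform, let $\sigma_0$ be constant, and let $q>d/2$. Then the condensate sits at a corner of the cube, and $h^2\sim H\{(1+2\lambda)/(2\kappa)\}^{1/2}(\log n/n)^{1/2}$.

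## 5 Conclusions

Under (A0)–(A3), the normalization in (1) leaves the posterior consistent in Hellinger distance. It caps the rate at $(\log n/n)^{1/4}$ and makes the $L^2$ error of the standard deviation diverge. The reason is that the likelihood penalizes a large standard deviation only logarithmically, so surplus mass can be stored cheaply on a small set.

The mechanism needs unbounded coefficients. If they are confined to a fixed interval, then $V$ is bounded, and inequality (4) below keeps the Hellinger distance away from zero.

Our results are for a fixed truth, and for $\alpha<d/2$ the rate in Theorem 4.1 is only an upper bound. We have not determined how the posterior chooses among several points of $\mathcal X_*$, or the fine shape of the spike.

## A Useful lemmas

For any spline $V=\sum_jv_jB_j$, normalized or not, put $\sigma=a+e^V$ and

$$u_j=v_j-v_j^K,\qquad D_Q=\max_{j\sim Q}|u_j|,\qquad e_Q=\min(D_Q,1)^2,\qquad\rho(V)^2=\int\min(|V-w_0|,1)^2 .$$

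Call a cell *deep* if $D_Q\ge(\log n)^{1/2}$. Let

$$k(x,t)=\log\frac{a+e^t}{\sigma_0(x)}+\frac{\sigma_0^2(x)}{2(a+e^t)^2}-\frac12 ,$$

and define the *cost* of a cell by

$$\mathcal C_Q(V)=N\int_Q\min\{k(x,V(x)),\log^2n\}\,g(x)\,dx\ \ge 0 .$$

The map $t\mapsto\log(a+e^t)$ is increasing and 1-Lipschitz, and its derivative is bounded below on compact sets. Since $w_0$ is bounded,

$$c\min(|V-w_0|,1)\le|\log(\sigma/\sigma_0)|\le|V-w_0| .\tag{2}$$

Uniformly in $x$, we also have

$$c\min(|t-w_0(x)|,1)^2\le k(x,t)\le C|t-w_0(x)|^2,\qquad t-C\le k(x,t)\le C+t_+ .\tag{3}$$

Moreover $|\partial_tk|\le C$, and $k(x,t)\to\kappa(x)$ uniformly as $t\to-\infty$.

**Lemma A.1.**

(a) *For every cell, $c\,e_Q\le N\int_Q\min(|V-w_0|,1)^2+K^{-2\alpha}$. Hence $N^{-1}\sum_Qe_Q\le C(\rho(V)^2+K^{-2\alpha})$.*

(b) *We have $h(\eta,\eta_0)\ge c\rho(V)$. The Hellinger distance between the conditional laws of $Y$ given $X=x$ under $\eta$ and $\eta'$ is at most $C(\|\beta-\beta'\|+|V(x)-V'(x)|)$.*

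(c) *If $\int e^V=b-a$ and $\rho(V)$ is below a certain positive constant, then $\max V\ge\log(\Delta/\rho(V))$ and $\rho(V)^2\ge1/(2N)$.*

*Proof.* By (S1) and (S2), $|V-w_K|\ge cD_Q$ on at least half of $Q$. With (S3), this gives (a).

Part (b) follows from (2) and the formula for the affinity of two normal laws,
$$\sqrt{\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}}\exp\Big\{-\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}\Big\}.$$

For (c), use $|e^y-e^z|\le e^{\max(y,z)}\min(|y-z|,1)$ to obtain

$$\Delta=\int(e^V-e^{w_0})\le e^{\max(\max V,\,\max w_0)}\rho(V).\tag{4}$$

This proves the first claim. Now apply (S2) on a cell where $V$ attains its maximum. If $\rho(V)$ is small enough, then $|V|\ge\|w_0\|_\infty+1$ on half of that cell, which proves the second claim. ∎

**Lemma A.2.** *The following hold uniformly in $V$ as $n,K\to\infty$.*

(a) *$c\,e_Q-CK^{-2\alpha}\le\mathcal C_Q(V)\le C(D_Q^2+K^{-2\alpha})$.*

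(b) *If $Q$ is deep, then $\mathcal C_Q(V)\ge g(x)\kappa(x)-o(1)$ for $x\in Q$. If its cost is also bounded by a constant, then $V\le-(\log n)^{1/4}$ outside a fraction $o(1)$ of $Q$.*

*Proof.* Part (a) follows from (3), Lemma A.1(a), (S1) and (S3).

On a deep cell, (S1) and (S2) give $|V|\ge(\log n)^{1/4}$ outside a fraction $o(1)$. Where $V\le-(\log n)^{1/4}$, we have $k=\kappa+o(1)$. Where $V\ge(\log n)^{1/4}$, we have $k\ge(\log n)^{1/4}-C$. Both claims of (b) follow. ∎

The next lemma shows that a spike must spoil at least $m(x)$ cells.

**Lemma A.3.** *Let $V_n$ be splines on grids with $K_n\to\infty$. Suppose that $\max V_n\ge c\log n$ and that the total cost of the deep cells is bounded. Then every subsequence has a further subsequence along which, for some $x\in\mathcal X$, at least $m(x)$ deep cells lie within distance $o(1)$ of $x$.*

*Proof.* Some index $j_0$ has $u_{j_0}\ge c\log n-C$, so every cell in the support of $B_{j_0}$ is deep. Let $\mathcal J$ consist of the indices $j$ with $|u_j|\ge(\log n)^{1/2}$ whose supports share a cell with that of $B_{j_0}$.

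We claim that, for large $n$, every cell $Q$ of $\operatorname{supp}B_{j_0}$ has an active index in $\mathcal J\setminus\{j_0\}$. Otherwise
$$V_n\ge(c\log n-C)B_{j_0}-(\log n)^{1/2}-C\quad\text{on }Q.$$
By (S1) and (S2), $B_{j_0}\ge c$ on half of $Q$. Then (3) gives $\mathcal C_Q\ge c\log n$, a contradiction.

All cells in the supports of the $B_j$, $j\in\mathcal J$, are deep. Pass to a subsequence along which these supports shrink to a point $x$, and put $r=r(x)$. For large $n$, each support is exactly $q$ cells long in each of the $r$ interior coordinates.

If some support is at least two cells long in one of the other coordinates, then it contains at least $2q^r\ge m(x)$ cells, and we are done.

Otherwise all indices in $\mathcal J$ agree in the other coordinates. Since $|\mathcal J|\ge2$, we have $r\ge1$, and the supports are distinct translates of a box of $q^r$ cells. The lowest corner cell of $\operatorname{supp}B_{j_0}$ has an active index $j'\in\mathcal J\setminus\{j_0\}$, and necessarily $j'\le j_0$ in every coordinate. Thus $\operatorname{supp}B_{j'}$ contains at least $q^{r-1}$ cells lying below the box of $j_0$ in some coordinate and above it in none. The highest corner supplies $q^{r-1}$ further cells in the same way. The total is at least $q^r+2q^{r-1}=m(x)$. ∎

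This number of cells is also sufficient.

**Lemma A.4.** *Fix $x_*\in\mathcal X_*$. There are $\delta_0\in(0,1)$ and, for large $K$, unions $U_K$ of $m(x_*)$ cells with the following property as $n,K\to\infty$ with $K\le n$. For every spline $V^\circ$ with $\|V^\circ-w_0\|_\infty\le\delta_0$, there is a spline $V^*$ such that*
$$\int e^{V^*}=b-a,\qquad V^*\le C\log n,\qquad\sum_{Q\subset U_K}\mathcal C_Q(V^*)=c_*+o(1),$$
*uniformly in $V^\circ$. The difference $V^*-V^\circ$ is a combination of at most three B-splines supported in $U_K$, with coefficients bounded by $C(\log n)^{4/\gamma}$.*

*Proof.* Choose a tensor-product B-spline $B$ whose support contains $x_*$, using the end B-spline in each coordinate where $x_*$ equals 0 or 1. Define a second spline $A$ as follows.

- If $r(x_*)\ge1$, let $A$ be the sum of the two neighbours of $B$ in one fixed interior coordinate.
- If $r(x_*)=0$, let $A$ be the neighbour of $B$ in the first coordinate.

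Then $U_K=\operatorname{supp}A$ contains $\operatorname{supp}B$ and has $m(x_*)$ cells.

The ratio $A/B$ depends on the chosen coordinate only. Because $q\ge2$, it tends to infinity at each end of the support where that factor of $B$ vanishes. It therefore attains its minimum $\chi\ge0$ at a point $z$ with $B(z)>0$. The spline $P=A-\chi B$ is nonnegative, and $P(z)=0$.

After rescaling by $K$, this construction does not depend on $K$, up to translation. Hence $B(z)\ge c$, and $P$ and $B$ are $CK$-Lipschitz. By (S1), $\sup_QP\ge c$ on every cell of $U_K$.

Put $L=(\log n)^{4/\gamma}$ and $V_t=V^\circ-LP+tB$. For small $\delta_0$,
$$\int e^{V_0}\le e^{\delta_0}(b-a-\Delta)<b-a .$$
Within distance $c/(KL)$ of $z$, we have $LP\le1$ and $B\ge c$. Thus $\int e^{V_t}\ge c(KL)^{-d}e^{ct}$ for $t\ge0$. By continuity, some $t\in[0,C\log n]$ gives $\int e^{V_t}=b-a$. Take $V^*=V_t$.

Where $P>L^{-1/2}$, we have $V^*\le C\log n-\log^2n$, so $k=\kappa+o(1)$. By (S2), the rest of $U_K$ has relative measure at most $CL^{-\gamma/2}=C/\log^2n$, and there $k\le C\log n$. Each cell of $U_K$ therefore costs $g(x_*)\kappa(x_*)+o(1)$. ∎

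**Lemma A.5.** *Fix $c_1>0$. As $n,K\to\infty$, uniformly in $0<\zeta\le n^{-c_1}$,*
$$\Pi\Big(N^{-1}\sum_Qe_Q\le\zeta^2\,\Big|\,K\Big)\le\exp\{-(1-o(1))N\log(1/\zeta)\}.$$

*Proof.* On this event $\sum_j\min(|u_j|,1)^2\le q^dN\zeta^2$. Hence the set $T=\{j:|u_j|\le\zeta\log n\}$ has at least $N(1-q^d/\log^2n)$ elements. For $j,j_0\in T$, the normalizing constant cancels, and
$$|\theta_j-\theta_{j_0}-(v_j^K-v_{j_0}^K)|\le2\zeta\log n .$$
For a fixed set $T$ and a fixed $j_0\in T$, conditioning on $\theta_{j_0}$ bounds the probability of these inequalities by $(4\|p\|_\infty\zeta\log n)^{|T|-1}$. There are at most $2^{q^dN}$ choices of $T$. ∎

**Lemma A.6.** *There is a constant $C_0$ such that $\log I_n\ge-C_0n\varepsilon_n^2$ with probability tending to one. If $\alpha>d/2$, then with probability tending to one,*
$$\log I_n\ge-\Psi_n(N_*)-o(n\varepsilon_n^2),\qquad\text{where }\Psi_n(N)=c_*n/N+\Lambda N\log n .$$

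*Proof.* Choose $K$ with $N\asymp N_n$, and with $N\sim N_*$ if $\alpha>d/2$. Apply Lemma A.4 to $V^\circ=w_K$, and let $\theta^*$ be the coefficient vector of $V^*$. Put $\xi=(N/n)^{1/2}$. Let $\mathcal A$ be the set of parameters with this $K$, with $\|\beta-\beta_0\|\le\xi$, and with $\|\theta-\theta^*\|_\infty\le\xi$. On $\mathcal A$ we have $\|V-V^*\|_\infty\le2\xi$.

With $\mu=X'(\beta-\beta_0)$, the log-likelihood ratio of one observation is

$$-k(X,V(X))-\frac{Z^2-1}{2}\Big(\frac{\sigma_0^2}{\sigma^2}-1\Big)+\frac{\sigma_0Z\mu}{\sigma^2}-\frac{\mu^2}{2\sigma^2}.\tag{5}$$

Treat $U_K$ and its complement separately. On $\mathcal A$, the Kullback–Leibler divergence is at most
$$(c_*+o(1))/N+C(\xi^2+K^{-2\alpha})\le C\varepsilon_n^2,$$
and the second moment of (5) is at most $C\varepsilon_n^2\log^2n$.

All but three coordinates of $\theta^*$ are bounded, and those three are at most a power of $\log n$. Hence (A1)–(A3) give
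$$\log\Pi(\mathcal A)\ge-\lambda N\log N-N\log(1/\xi)-o(N\log n).$$
Theorem C.1 with $t=\sqrt n\,\varepsilon_n\log^2n=o(n\varepsilon_n^2)$ now proves the first assertion.

If $\alpha>d/2$, then $n(\xi^2+K^{-2\alpha})=o(n\varepsilon_n^2)$. Also $\log N\sim\frac12\log n$ and $\log(1/\xi)\sim\frac14\log n$. This proves the second assertion. ∎

Let $\ell_Q(\beta,V)$ be the sum of (5) over the observations with $X_i\in Q$, and let $\ell=\sum_Q\ell_Q$.

**Lemma A.7.** *Fix $M$. There are $c>0$ and events $\Omega_n$ with $P_0^n(\Omega_n)\to1$ on which the following hold. They hold simultaneously for all $\|\beta-\beta_0\|\le M\varepsilon_n$, all grids with $N\le MN_n$, all cells, and all splines with coefficients bounded by $n^M$.*

(a) *$(N/n)\,\ell_Q(\beta,V)\le-\mathcal C_Q(V)+n^{-c}$.*

(b) *If $\sup_QV\le(\log n)^{3/2}$, then $(N/n)\,\ell_Q(\beta,V)\ge-\mathcal C_Q(V)-n^{-c}$.*

(c) *$|\ell(\beta,V)-\ell(\beta,V')|\le Cn\log^2n\,\|V-V'\|_\infty$.*

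*Proof.* For these grids, $n/N$ exceeds a positive power of $n$. With probability tending to one, $\max_i|Z_i|\le\log n$, and every cell of every such grid contains at most $Cn/N$ observations. On this event each summand (5) is $C\log^2n$-Lipschitz in $V(X_i)$, which gives (c). The terms involving $\mu$ contribute at most $C\varepsilon_n\log n$ to $(N/n)\ell_Q$.

Drop those terms, and replace $k$ by $\min(k,\log^2n)$. The replacement can only increase the sum, and for large $n$ it changes nothing under the condition in (b). Multiplied by $1\{X_i\in Q\}$, the resulting summands have mean $-\mathcal C_Q(V)/N$. They satisfy Bernstein's moment condition with variance parameter $C\log^4n/N$ and scale $C\log^2n$. So their sum deviates from its mean by more than $(n/N)^{3/4}$ with probability at most
$$2\exp\{-c(n/N)^{1/2}/\log^4n\}.$$

The sum depends on only $q^d$ coefficients. A net of mesh $1/n$ for these coefficients, over all cells and grids, has polynomially many points. A union bound and the Lipschitz property complete the proof. ∎

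## B Proof of Theorems

### B.1 Proof of Theorem 4.1

We use the following consequence of Lemma A.6 and Fubini's theorem. A set $\mathcal B_n$ has vanishing posterior probability if there are tests $\phi_n$ with

$$E_0\phi_n\to0,\qquad\int_{\mathcal B_n}E_\eta(1-\phi_n)\,d\Pi\le Ce^{-(C_0+1)n\varepsilon_n^2}.\tag{6}$$

The choice $\phi_n=0$ is allowed. Condition (A2) need not penalize fine grids strongly, so we begin with two tests that require no entropy bound.

*Step 1: the regression coefficients.* Let $T_1=n^{-1}\sum_iX_i\operatorname{sign}(Y_i-X_i'\beta_0)$, which has mean zero under $P_0$. Put $\mu(x)=x'(\beta-\beta_0)$. By (A1), $\mu/\sigma$ is bounded. With $\Phi$ the standard normal distribution function,
$$(\beta-\beta_0)'E_\eta T_1=\int\mu\,\{2\Phi(\mu/\sigma)-1\}\,g\ge c\int\frac{\mu^2}{\sigma}\,g\ge c\,\frac{(\int|\mu|g)^2}{\int\sigma g}\ge c\|\beta-\beta_0\|^2 .$$
The last step uses $\int\sigma=b$. Thus $\|E_\eta T_1\|\ge c\|\beta-\beta_0\|$. By Hoeffding's inequality, (6) holds for $\{\|\beta-\beta_0\|>M_1\varepsilon_n\}$ if $M_1$ is large.

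*Step 2: a preliminary rate for $\sigma$.* Define
$$\psi(z)=\cos2z-2e^{-1}\cos(\sqrt2z)+e^{-2},\qquad T_2=\frac1n\sum_i\psi\Big(\frac{Y_i-X_i'\beta_0}{\sigma_0(X_i)}\Big).$$
The normal characteristic function and (2) give $E_0T_2=0$ and
$$E_\eta T_2\ge\int\big(e^{-\sigma^2/\sigma_0^2}-e^{-1}\big)^2g-C\|\beta-\beta_0\|^2\ge c\rho(V)^2-C\|\beta-\beta_0\|^2 .$$
Since $\psi$ is bounded, Hoeffding's inequality gives (6) for $\{\|\beta-\beta_0\|\le M_1\varepsilon_n,\ \rho(V)^2>M_2\varepsilon_n\}$ if $M_2$ is large.

*Step 3: the number of cells.* Suppose $\rho(V)^2\le M_2\varepsilon_n$ and $N>M_3N_n$, where $M_3\ge1$. Then Lemma A.1(a) gives $N^{-1}\sum_Qe_Q\le C\varepsilon_n$. By Lemma A.5, the prior probability of this event given $K$ is at most
$$e^{-cN\log n}\le e^{-cM_3n\varepsilon_n^2}.$$
Averaging over $K$ gives (6) for large $M_3$.

*Step 4: the Hellinger rate.* The prior probability of $\{N\le M_3N_n,\ \|\theta\|_\infty>n^{1/s}\}$ is at most $CN_ne^{-cn}$, so (6) excludes this set. By Lemma A.1(b), the parameters with $N\le M_3N_n$ and $\|\theta\|_\infty\le n^{1/s}$ are covered by $e^{CN_n\log n}=e^{Cn\varepsilon_n^2}$ Hellinger balls of radius $\varepsilon_n$. Theorem C.2 and (6) give $h(\eta,\eta_0)\le M_4\varepsilon_n$ for large $M_4$.

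*Step 5: the lower bounds.* When $h(\eta,\eta_0)\le M_4\varepsilon_n$ and $n$ is large, Lemma A.1(b) and (c) give $h^2(\eta,\eta_0)\ge c/N$. Hence $N\ge c\varepsilon_n^{-2}$. If $\alpha\ge d/2$, then $N\le M_3\varepsilon_n^{-2}$ by Step 3, so $h^2(\eta,\eta_0)\ge c\varepsilon_n^2$. ∎

### B.2 Proof of Theorem 4.2

Let $\mathcal R_n$ be the set on which

$$h(\eta,\eta_0)\le M\varepsilon_n,\quad\|\beta-\beta_0\|\le M\varepsilon_n,\quad N\le MN_n,\quad\|\theta\|_\infty\le n^{1/s},\quad|\nu(\theta)|^s\le M'n\varepsilon_n^2/N .$$

By Lemma A.1, the first condition implies

$$N\ge c\varepsilon_n^{-2},\qquad K^{-2\alpha}\le n^{-c},\qquad\max V\ge c\log n,\qquad N^{-1}\sum_Qe_Q\le n^{-c}.\tag{7}$$

**Lemma B.1.** *For suitable $M$ and $M'$, the posterior probability of $\mathcal R_n$ tends to one.*

*Proof.* The first four conditions were established in Section B.1. Under them, (7) shows that at least half of the indices have $|u_j|\le1$, and hence $|\theta_j-\nu(\theta)|\le C$.

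Note that $n\varepsilon_n^2/N\ge c\log n$. So if the fifth condition fails, at least half of the $\theta_j$ satisfy $|\theta_j|^s\ge2^{-s}M'n\varepsilon_n^2/N$. By (A3), this has prior probability at most $\exp(CN-cM'n\varepsilon_n^2)$ given $K$. Since $N=o(n\varepsilon_n^2)$, (6) applies for large $M'$. ∎

The main step shows that the posterior pays no more than the cost of one optimal moat.

**Lemma B.2.** *Fix $\delta\in(0,\delta_0/2)$ and $\tau>0$. With posterior probability tending to one,*
$$\sum_{Q:\,D_Q>\delta}\mathcal C_Q(V)\le c_*+\tau .$$

*Proof.* Work on the event $\Omega_n$ of Lemma A.7, with its constant chosen large enough to cover $\mathcal R_n$. Take a parameter in $\mathcal R_n$ that violates the inequality, and put $\mathcal D=\{Q:D_Q>\delta\}$. We change a few coefficients to obtain a much more likely parameter with the same normalizing constant.

*Choice of the coefficients.* Let $\mathcal D_0$ consist of $\mathcal D$ and the cells of the set $U_K$ from Lemma A.4. Let $\mathcal D_{l+1}$ consist of the cells that share an active index with a cell of $\mathcal D_l$. Put $E_l=\sum_{Q\in\mathcal D_l}e_Q$.

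Fix a small $\vartheta>0$. Since $\delta^2\le E_l\le N$, there is an $l\le C_{\delta,\vartheta}\log n$ such that

$$E_{l+1}-E_l\le\vartheta E_l .\tag{8}$$

Let $S$ be the set of indices active on some cell of $\mathcal D_l$, and put
$$\mathcal C=\sum_{Q\in\mathcal D_{l+1}}\mathcal C_Q(V)>c_*+\tau .$$
Lemma A.2(a) and (7) give $\mathcal C\ge c\delta^2|\mathcal D|$ for large $n$. Consequently

$$|S|+|\mathcal D_{l+1}|\le C_{\delta,\vartheta}(\log n)^d\,\mathcal C .\tag{9}$$

The same lemma, together with (9), gives $E_l\le C\mathcal C$ for large $n$, with $C$ independent of $\vartheta$.

*The modification.* Obtain $V^\circ$ from $V$ by replacing $v_j$ with $v_j^K$ for all $j\in S$. Every index with $|u_j|>\delta$ belongs to $S$, so $\|V^\circ-w_0\|_\infty\le\delta_0$ for large $n$. Let $V^*$ be given by Lemma A.4. Its coefficients agree with those of $V$ outside $S$, so $V^*=V$ on all cells outside $\mathcal D_{l+1}$.

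The cost of $V^*$ on the cells of $\mathcal D_{l+1}$ is bounded by Lemmas A.4 and A.2(a):

- the cells of $U_K$ cost $c_*+o(1)$ in total;
- every other cell of $\mathcal D_l$ costs at most $CK^{-2\alpha}$;
- a cell $Q\in\mathcal D_{l+1}\setminus\mathcal D_l$ costs at most $C(e_Q+K^{-2\alpha})$, where $e_Q$ refers to $V$.

By (7)–(9), the total is at most $c_*+(C\vartheta+o(1))\mathcal C$.

Now apply Lemma A.7(a) to $V$ and Lemma A.7(b) to $V^*$. By (9), their error terms add up to $o(1)\mathcal C$. Choose $\vartheta$ small in terms of $\tau/(c_*+\tau)$. Then, with constants now depending on $\delta$ and $\tau$,

$$\ell(\beta,V^*)-\ell(\beta,V)\ge\frac nN\big\{\mathcal C-c_*-(C\vartheta+o(1))\mathcal C\big\}\ge c\,\frac nN\,\frac{|S|}{(\log n)^d}.\tag{10}$$

*The prior mass of the modification.* Put $\theta_j^*=v_j^*+\nu(\theta)$. Then $\theta^*$ agrees with $\theta$ outside $S$. Because $\int e^{V^*}=b-a$, its normalized spline is exactly $V^*$.

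Let the coordinates in $S$ vary within $n^{-2}$ of $\theta_j^*$. By Lemma A.7(c), the log-likelihood changes by at most one. By (A3) and the definition of $\mathcal R_n$, this box has prior probability at least
$$\exp\Big[-C|S|\big\{\log n+(\log n)^{4s/\gamma}+\varepsilon_n^2\,n/N\big\}\Big].$$
Both $n/N$ and $\varepsilon_n^{-2}$ exceed a positive power of $n$, so this exponent is negligible compared with (10). Hence, for some $c'>0$ and all large $n$,

$$R_n(\beta,K,\theta)\le e^{-|S|n^{c'}}\int R_n(\beta,K,\theta_S',\theta_{S^c})\prod_{j\in S}p(\theta_j')\,d\theta_S' .\tag{11}$$

*Summation.* Fix $K$ and a nonempty $S$. Integrate (11) against the prior over all $(\beta,\theta)$ that satisfy it. The right side integrates to at most $e^{-|S|n^{c'}}$ times the marginal likelihood given $K$. Summing over $S$ and $K$, the violating parameters in $\mathcal R_n$ have posterior probability at most
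$$\sum_{i\ge1}(q^dMN_n)^i\,e^{-in^{c'}}\longrightarrow0 .\qquad∎$$

*Proof of Theorem 4.2.* By a diagonal argument, Lemma B.2 remains true with $\delta=\tau=\delta_n'$ for some sequence $\delta_n'\to0$. Let $\mathcal G_n$ be the subset of $\mathcal R_n$ on which its conclusion holds. The posterior probability of $\mathcal G_n$ tends to one.

Take any sequence of parameters $\eta_n\in\mathcal G_n$. By (7), Lemma A.3 applies. So every subsequence has a further subsequence along which $m(x)$ deep cells converge to some point $x$. Let $U$ be their union. By Lemma A.2(b), their total cost is at least
$$m(x)g(x)\kappa(x)-o(1)\ge c_*-o(1).$$

All cells with $D_Q>\delta_n'$ together cost at most $c_*+\delta_n'$. It follows that $x\in\mathcal X_*$, and that any such cell outside $U$ has cost $o(1)$. Lemma A.2(a) therefore gives

$$\max_{Q\not\subset U}D_Q=o(1),\qquad\sum_{Q\subset U}\mathcal C_Q(V)=c_*+o(1).\tag{12}$$

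Property 1 holds by construction. Property 2 follows from (12), (S1) and (S3), and property 3 from Lemma A.2(b). Property 4 follows from property 2, since $\int\sigma=b$ and $|U|\to0$.

The sequence $\eta_n$ was arbitrary. Hence properties 1–4 and (12) hold uniformly on $\mathcal G_n$, with a common error $\delta_n\to0$. ∎

*Proof of Corollary 4.3.* By property 4 and the Cauchy–Schwarz inequality,
$$\int_U(\sigma-\sigma_0)^2\ge c/|U|\ge cN\ge c\varepsilon_n^{-2}.$$
If $\mathcal X_*=\{x_*\}$, then properties 1, 2 and 4 give $\int\varphi\sigma=\int\varphi\sigma_0+\Delta\varphi(x_*)+o(1)$ uniformly on $\mathcal G_n$. Since $|\int\varphi\sigma|\le b\|\varphi\|_\infty$ for every draw, we may take posterior expectations. ∎

### B.3 Proof of Theorem 4.4

Now $n\varepsilon_n^2=(n\log n)^{1/2}$, and $N\asymp\varepsilon_n^{-2}$ on $\mathcal R_n$. Also

$$\Psi_n(tN_*)=\sqrt{c_*\Lambda}\,(t+t^{-1})\,n\varepsilon_n^2 .\tag{13}$$

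For large $n$, (12) identifies $U$ as the union of the deep cells. Partition $\mathcal G_n$ into sets $\mathcal G_n(K,U)$ according to $K$ and $U$. There are polynomially many such sets, because $U$ has a bounded number of cells.

Let $p_\eta^U$ be the density equal to $p_\eta$ for $x\notin U$ and to $p_{\eta_0}$ for $x\in U$. Let $R_n^U(\eta)$ be its likelihood ratio against $p_{\eta_0}$. On $\Omega_n$, Lemma A.7(a) and (12) give

$$R_n(\eta)\le e^{-c_*n/N+o(n\varepsilon_n^2)}R_n^U(\eta),\qquad\eta\in\mathcal G_n(K,U).\tag{14}$$

On $\mathcal R_n$ we have $K^{-2\alpha}\le N^{-1}\le C\varepsilon_n^2$, so Lemma A.1 gives $N^{-1}\sum_Qe_Q\le C\varepsilon_n^2$. Lemma A.5 and (A2) then yield

$$\Pi(\mathcal G_n(K,U))\le e^{-\Lambda N\log n+o(n\varepsilon_n^2)} .\tag{15}$$

*The number of cells.* Since $E_0R_n^U(\eta)=1$, (14) and (15) imply

$$E_0\Big[1_{\Omega_n}\int_{\mathcal G_n(K,U)}R_n\,d\Pi\Big]\le e^{-\Psi_n(N)+o(n\varepsilon_n^2)},\tag{16}$$

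uniformly in $(K,U)$. Fix $\delta>0$. By (13), $|N/N_*-1|>\delta$ implies $\Psi_n(N)\ge\Psi_n(N_*)+c_\delta n\varepsilon_n^2$. Sum (16) over these pairs, and apply Markov's inequality and Lemma A.6. This shows that $|N/N_*-1|\le\delta$ with posterior probability tending to one.

*The error outside $U$.* Consider $\mathcal G_n(K,U)$, and let $\tilde u$ be the vector of the $u_j$ that are active on some cell outside $U$. By (12), its entries are at most one in absolute value. Hence
$$N^{-1}\|\tilde u\|^2\le CN^{-1}\sum_Qe_Q\le C\varepsilon_n^2 .$$
Lemma A.1(b), the inequality $(\sum_jf_jB_j)^2\le\sum_jf_j^2B_j$ and the bound $\int B_j\le q^d/N$ give
$$h(p_\eta^U,p_{\eta'}^U)\le C\big(\|\beta-\beta'\|+N^{-1/2}\|\tilde u-\tilde u'\|\big).$$
By the volume bound for Euclidean balls, the densities $p_\eta^U$ are therefore covered by $e^{C_\delta N}=e^{o(n\varepsilon_n^2)}$ Hellinger balls of radius $\delta\varepsilon_n/4$.

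Apply Theorem C.2 to those with $h(p_\eta^U,p_{\eta_0})\ge\delta\varepsilon_n$, and let $\phi_n$ be the maximum of the resulting tests over all $(K,U)$. Then $E_0\phi_n\to0$, and for these parameters
$$E_0[(1-\phi_n)R_n^U(\eta)]\le e^{-c_0\delta^2n\varepsilon_n^2}.$$
Repeat (16) over these parameters with the factor $1-\phi_n$ inserted. Since $\Psi_n(N)\ge\Psi_n(N_*)$, the bound becomes
$$\exp\{-\Psi_n(N_*)-c_0\delta^2n\varepsilon_n^2+o(n\varepsilon_n^2)\}.$$
By Lemma A.6, $h(p_\eta^U,p_{\eta_0})<\delta\varepsilon_n$ with posterior probability tending to one.

*The error inside $U$.* On $\mathcal G_n$, we have $\beta\to\beta_0$, and $\sigma\to a$ outside a vanishing fraction of $U$. The conditional squared Hellinger distance is at most 2. So the contribution of $U$ to $h^2(\eta,\eta_0)$ is
$$\frac{m(x_*)g(x_*)H(x_*)+o(1)}{N}=\frac{c_*H(x_*)/\kappa(x_*)+o(1)}{N}.$$
The remaining contribution is $h^2(p_\eta^U,p_{\eta_0})$. Finally, $c_*/N_*=\sqrt{c_*\Lambda}\,\varepsilon_n^2$. Letting $\delta$ tend to zero slowly completes the proof. ∎

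## C Auxiliary theorems

The first result is the Jensen–Chebyshev bound underlying Lemma 8.1 of Ghosal et al. (2000).

**Theorem C.1.** *Let $\Pi(\mathcal A)>0$. Suppose that $E_0\log(p_{\eta_0}/p_\eta)\le A_1$ and $E_0\log^2(p_{\eta_0}/p_\eta)\le A_2$ on $\mathcal A$. Then for every $t>0$,*
$$P_0^n\{\log I_n<\log\Pi(\mathcal A)-nA_1-t\}\le nA_2/t^2 .$$

The second is the testing theorem of Le Cam and Birgé; see Ghosal and van der Vaart (2017, Appendix D).

**Theorem C.2.** *There is a universal constant $c_0>0$ with the following property. Let $\mathcal P$ be a set of densities at Hellinger distance at least $\varepsilon$ from $p_{\eta_0}$, covered by $\mathcal N$ Hellinger balls of radius $\varepsilon/4$. Then some test $\phi$ based on $n$ i.i.d. observations satisfies*
$$E_0\phi\le\mathcal Ne^{-c_0n\varepsilon^2},\qquad\sup_{f\in\mathcal P}E_f(1-\phi)\le e^{-c_0n\varepsilon^2}.$$

## References

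Bialas, P., Burda, Z. and Johnston, D. (1997). Condensation in the Backgammon model. *Nuclear Physics B* 493, 505–516.

Borwein, J. M. and Lewis, A. S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM Journal on Optimization* 3, 248–267.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7, 345–356.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics* 2, 1281–1299.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

de Jonge, R. and van Zanten, J. H. (2012). Adaptive estimation of multivariate functions using conditionally Gaussian tensor-product spline priors. *Electronic Journal of Statistics* 6, 1984–2001.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

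Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Hu, Y. (2010). On the convergence of Bayesian regression models. arXiv:1010.1049.

Janson, S. (2012). Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation. *Probability Surveys* 9, 103–252.

Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. *Electronic Journal of Statistics* 15, 3040–3111.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics* 34, 837–877.

Norets, A. (2015). Bayesian regression with nonparametric heteroskedasticity. *Journal of Econometrics* 185, 409–419.

Peierls, R. (1936). On Ising's model of ferromagnetism. *Proceedings of the Cambridge Philosophical Society* 32, 477–481.

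Ramamoorthi, R. V., Sriram, K. and Martin, R. (2015). On posterior concentration in misspecified models. *Bayesian Analysis* 10, 759–789.

Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Annals of Statistics* 48, 2155–2179.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, third edition. Cambridge University Press.

Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scandinavian Journal of Statistics* 42, 1194–1213.

Zhao, Y. (2015). Bayesian linear regression with conditional heteroskedasticity. Working paper, Universidad Carlos III de Madrid, hdl:10016/20436.
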